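# The number of disturbance signals in symbolic models of nonlinear control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borri, Pola and Di Benedetto build symbolic models of precision $\varepsilon$ by simulating one common list of admissible Lipschitz disturbances from every grid state under every grid control. Their list is exponentially long in $1/\varepsilon$. We ask how long it has to be, for grids of mesh at most $\varepsilon$. For a contracting Lipschitz plant with $n$ states and $m$ controls, $O(\varepsilon^{-(2n+m)})$ signals suffice, and in fixed dimensions they can be found in polynomial time. This amounts to one signal for each triple (state, control, successor). Our main result is that the exponent cannot be lowered when $n\ge4$: a single contracting $C^1$ plant with a scalar disturbance needs that many signals, up to a power of $\log(1/\varepsilon)$. For contracting $C^1$ plants whose linearizations are controllable from the disturbance, with vector disturbances allowed, the worst-case exponent is exactly $2n+m-1$ for every $n$.

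## 1. Introduction

Symbolic models reduce the control of a continuous plant to a game on a finite graph. For incrementally stable plants they exist with any precision [PGT08]. This remains true under disturbances, if precision is understood in the sense of alternating approximate bisimulation [PT09]. The models of [PT09] are defined through reachable sets. Borri, Pola and Di Benedetto [BPD12] made the construction effective for bounded Lipschitz disturbances, by fixing a finite set of admissible splines and simulating all of them from every grid state under every grid control. That set approximates each disturbance uniformly, so at accuracy $\theta$ it has at least $e^{c/\theta}$ elements [KT59].

Later abstractions absorb the disturbance into nondeterministic transitions [RWR17, Liu18], so that a transition need not come with a signal that produces it. Short descriptions of input signals have been obtained by matching moments [ŽC12] and through log-signatures [FPL26]. Lower bounds for recovering one reachable set from sampled initial states appear in [LTSM26]. We know of no earlier work that determines how many admissible signals reproduce all the one-step reachable sets of a given plant at once. This number is the size of the smallest disturbance alphabet for the models of [BPD12]. It is also the size of the smallest set of test scenarios that is valid at every operating point.

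Let the plant have $n$ states and $m$ controls. Each reachable set is described by $O(\varepsilon^{-n})$ points, and for a linear plant $O(\varepsilon^{-n})$ signals serve all states and controls together. One might expect substantial sharing for nonlinear plants too, since each signal is simulated at about $\varepsilon^{-(n+m)}$ operating points. We prove that this expectation is wrong:

> *For contracting Lipschitz plants with $n\ge4$ and grids of mesh at most $\varepsilon$, the worst-case number of disturbance signals is $\varepsilon^{-(2n+m)+o(1)}$, essentially one for each triple (state, control, successor). For $C^1$ plants whose linearizations are controllable from a possibly vector disturbance, the worst-case exponent is exactly one less, for every $n$.*

The lower bounds concern models whose disturbance labels are actual signals common to all states, as in [BPD12]. They do not apply to models in which the meaning of a label depends on the state.

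Several ingredients are borrowed. Choosing a signal for each successor is the idea behind [PT09], and we compute such a choice by combining the splines of [BPD12] with an Euler scheme on a grid, as in [BR07]. Interior cones are a familiar tool for studying boundaries of reachable sets, see e.g. [Lor05]. The map of a square onto a tree in Section 4 is of the type introduced by Whitney [Whi35] and Kaufman [Kau79].

Section 2 fixes the definitions. Section 3 constructs small sets of signals. Section 4 states the main theorem and proves the lower bounds. Section 5 returns to the pendulum of [BPD12], and Section 6 lists what remains open.

## 2. Preliminary definitions

### 2.1. Notation

Vectors and functions carry the supremum norm $\|\cdot\|$, and balls refer to this norm. The letters $c,C$ and the symbols $O(\cdot)$, $\asymp$ involve positive constants that do not depend on the precision. Throughout, $n,m\ge1$ and
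$$\nu=2n+m .$$

### 2.2. Control systems and contraction

A plant $\Sigma$ is an equation $\dot x=f(x,u,d)$, together with compact boxes $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ with nonempty interior, and a compact convex set $D\subset\mathbb R^l$ with $0$ in its interior. We take the sampling period as the unit of time. On one period the control is constant, and the disturbance belongs to
$$\mathcal D=\{d:[0,1]\to D\ :\ d\text{ is }\kappa\text{-Lipschitz}\},\qquad \kappa>0 .$$
This set is convex and compact. For $p=(x,u)\in X\times U$, let $F(p,d)=F(x,u,d)$ be the state at time $1$. We use two assumptions.

**(H1)** $f$ is Lipschitz on $\mathbb R^n\times U\times D$.

**(H2)** $X$ is forward invariant, and there are $M\ge1$, $\vartheta<1$ and a metric $V$ on $X$ such that, for all $x,x'\in X$, $u\in U$ and $d\in\mathcal D$,
$$\|x-x'\|\le V(x,x')\le M\|x-x'\|,\qquad V\big(F(x,u,d),F(x',u,d)\big)\le\vartheta\,V(x,x').$$

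A suitable multiple of the square root of a quadratic $\delta$-ISS Lyapunov function is such a metric. By (H1) and Gronwall's inequality there is $L\ge1$ with
$$\|F(p,d)-F(p',d')\|\le L\big(\|p-p'\|+\|d-d'\|\big).$$

We call a plant *standard* if it has the form
$$\dot x=-x+g(x,u,d),\qquad X=[-2,2]^n,$$
where $\|g\|\le1$ on $X\times U\times D$ and $g$ has Lipschitz constant at most $1/(2n)$. Standard plants satisfy (H1) and (H2) with $V(x,x')=\|x-x'\|$ and $\vartheta=e^{-1/2}$. They also satisfy the stability hypotheses of [BPD12], with the squared Euclidean distance as Lyapunov function.

### 2.3. Transition systems and dictionaries

The sampled system $T(\Sigma)$ has states $X$, control labels $U$, disturbance labels $\mathcal D$ and transitions $x\to F(x,u,d)$.

For $\mu>0$ fix grids $X_\mu\subset X$ and $U_\mu\subset U$ that are $\mu$-dense and have $O(\mu^{-n})$ and $O(\mu^{-m})$ points. Given a finite set $B\subset\mathcal D$, the symbolic model $T_{\mu,B}(\Sigma)$ has states $X_\mu$, control labels $U_\mu$ and disturbance labels $B$. It has a transition $q\to q'$ labelled $(\hat u,z)$ whenever $\|F(q,\hat u,z)-q'\|\le\mu$. This is the model of [BPD12], with $B$ in place of the spline set.

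**Definition 2.1** ([PT09]). The systems $T(\Sigma)$ and $T_{\mu,B}(\Sigma)$ are *alternating $\varepsilon$-approximately (A$\varepsilon$A) bisimilar* if there is a relation $R\subset X\times X_\mu$, projecting onto both factors, such that every $(x,q)\in R$ satisfies:

1. $\|x-q\|\le\varepsilon$;
2. $\forall u\in U\ \exists\hat u\in U_\mu\ \forall z\in B\ \exists d\in\mathcal D$: $F(x,u,d)$ is related to a $(\hat u,z)$-successor of $q$;
3. $\forall\hat u\in U_\mu\ \exists u\in U\ \forall d\in\mathcal D\ \exists z\in B$: $F(x,u,d)$ is related to a $(\hat u,z)$-successor of $q$.

**Definition 2.2.** $N_\Sigma(\varepsilon)$ is the least cardinality of a set $B\subset\mathcal D$ such that $T(\Sigma)$ and $T_{\mu,B}(\Sigma)$ are A$\varepsilon$A bisimilar for some $\mu\le\varepsilon$.

**Definition 2.3.** Given an accuracy $\theta>0$, a signal $z$ *serves* a point $(p,y)$ if $\|F(p,z)-y\|\le\theta$. A *$\theta$-dictionary* is a finite set $B\subset\mathcal D$ such that every point of
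$$\Gamma=\{(p,F(p,d)):p\in X\times U,\ d\in\mathcal D\}\subset\mathbb R^{\nu}$$
is served by some member of $B$.

The next lemma connects these notions.

**Lemma 2.4.** *Assume (H1) and (H2).*

*(a) If $B$ is a $\theta$-dictionary and $M(\theta+(L+1)\mu)\le(1-\vartheta)\varepsilon$, then $T(\Sigma)$ and $T_{\mu,B}(\Sigma)$ are A$\varepsilon$A bisimilar.*

*(b) Suppose that they are A$\varepsilon$A bisimilar and $\mu\le\varepsilon$. Then for every $(q,\hat u)\in X_\mu\times U_\mu$ there is $u\in U$ such that each point of $F(q,u,\mathcal D)$ is within $(L+2)\varepsilon$ of $F(q,\hat u,B)$.*

*Proof.* (a) Relate $x$ and $q$ when $V(x,q)\le\varepsilon$. Condition 1 holds, and both projections are onto because $M\mu\le\varepsilon$. For condition 2, take $\hat u$ within $\mu$ of $u$, and $d=z$. The successors are then at $V$-distance at most $\vartheta\varepsilon+M(L+1)\mu\le\varepsilon$. For condition 3, take $u=\hat u$, and $z\in B$ with $\|F(q,u,z)-F(q,u,d)\|\le\theta$. The distance is then at most $\vartheta\varepsilon+M(\theta+\mu)\le\varepsilon$.

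(b) Take $x$ related to $q$, and take $u$ from condition 3. For each $d$ there is $z$ with $\|F(x,u,d)-F(q,\hat u,z)\|\le\varepsilon+\mu$. Replacing $x$ by $q$ adds at most $L\varepsilon$. ∎

## 3. Plant-dependent approximation of the disturbance space

Only (H1) is assumed in this section. We first extract a dictionary of polynomial size from the splines of [BPD12], without enumerating them.

**Theorem 3.1.** *There is a $\theta$-dictionary of $O(\theta^{-\nu})$ piecewise linear signals. It can be computed with $O(\theta^{-(3n+m+3l+1)})$ elementary operations, evaluations of $f$ and membership tests for $D$.*

*Proof.* Let $1/h$ be a large integer. Let $S_h\subset\mathcal D$ consist of the piecewise linear signals whose values $z_i$ at the times $ih$ lie in $h^2\mathbb Z^l\cap D$ and satisfy $\|z_{i+1}-z_i\|\le\kappa h$.

As in [BPD12], this set is $O(h)$-dense in $\mathcal D$. Indeed, round $(1-Ch)d(ih)$ to the lattice. If $C$ is large in terms of $\kappa$ and the distance from $0$ to $\partial D$, the rounded values satisfy both constraints.

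Fix $p=(x,u)\in X_h\times U_h$. For $z\in S_h$, set $x_0=x$ and obtain $x_{i+1}$ by rounding $x_i+hf(x_i,u,z_i)$ to $h^2\mathbb Z^n$. The local error is $O(h^2)$. Hence the iterates are uniformly bounded and $\|x_{1/h}-F(p,z)\|=O(h)$.

The members of $S_h$ now correspond to paths in a layered graph with vertices $(i,x_i,z_i)$. This graph has $O(h^{-1-2n-2l})$ vertices, each of out-degree $O(h^{-l})$. Search it, and keep one path for each cube of side $h$, in a fixed tiling, that contains a reachable value of $x_{1/h}$. This keeps $O(h^{-n})$ signals, whose endpoints are $O(h)$-dense in $F(p,\mathcal D)$.

Take the union over the $O(h^{-n-m})$ grid points $p$. Since $F$ is Lipschitz in $p$, this union is an $O(h)$-dictionary. Choose $h\asymp\theta$ small enough. ∎

This construction never shares a signal deliberately. Sharing becomes possible under a rank condition. If $f$ is $C^1$, let $A(p,d)e$ be the value at time $1$ of the solution of
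$$\dot\xi=f_x\,\xi+f_d\,e,\qquad\xi(0)=0,$$
where the derivatives are evaluated along the trajectory determined by $(p,d)$.

**Definition 3.2.** A plant is *regular* if $f$ is $C^1$ and $A(p,d):C([0,1];\mathbb R^l)\to\mathbb R^n$ is onto for all $p\in X\times U$ and $d\in\mathcal D$.

For such plants, each point of $\Gamma$ is the vertex of a cone that is cheap to serve.

**Lemma 3.3.** *For a regular plant there are $c_0,s_0,W>0$ with the following property. For each $\zeta\in\Gamma$ there is $\omega\in\mathbb R^\nu$, with $\|\omega\|\le W$, such that whenever $\theta\le s\le s_0$, the points of $\Gamma$ within $c_0s$ of $\zeta+s\omega$ can be served by $O((s/\theta)^n)$ signals. The implied constant does not depend on $\zeta$ or $s$.*

*Proof.* The operator $A(p,d)$ is the derivative of $F$ in $d$, and it depends continuously on $(p,d)$ in the compact set $X\times U\times\mathcal D$.

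The span of $\mathcal D\cap(-\mathcal D)$ is dense in the continuous functions. So, for each $(p,d)$, this set contains $n$ signals whose images under $A(p,d)$ form a basis. The same signals work for nearby $(p,d)$. By compactness there is $r>0$ such that every $(p,d)$ admits a linear map $v\mapsto e_v$ on $\mathbb R^n$ with
$$A(p,d)e_v=rv,\qquad e_v\in\mathcal D\ \text{ for }\|v\|\le1 .$$

Let $\zeta=(p,y)$ with $y=F(p,d)$. Put $b=-A(p,d)d$, $\omega=(0,b)$ and $c_0=r/(4L)$. The vectors $\omega$ are uniformly bounded. Consider the admissible signals $z_v=(1-s)d+se_v$, for $\|v\|\le1$ and $s\le1$. By uniform continuity of $A$, there is $s_0$ such that for $s\le s_0$
$$\|F(p,z_v)-y-sb-srv\|\le sr/4 .$$

Now let $(p',y')\in\Gamma$ be within $c_0s$ of $\zeta+s\omega$. Replacing $p$ by $p'$ costs at most $sr/4$, and so does replacing $y+sb$ by $y'$. Therefore
$$v\mapsto v-\frac{F(p',z_v)-y'}{sr}$$
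maps the unit cube into itself. By Brouwer's theorem, $F(p',z_v)=y'$ for some $v$. The map $v\mapsto z_v$ is $O(s)$-Lipschitz and does not depend on $(p',y')$. A grid of values of $v$ with mesh $c\theta/s$ thus gives the required signals. ∎

**Theorem 3.4.** *A regular plant has a $\theta$-dictionary of size $O(\theta^{-(\nu-1)})$.*

*Proof.* Cover the ball $\|\omega\|\le W$ by finitely many balls of radius $c_0/4$ with nonzero centres, and split $\Gamma$ accordingly. It suffices to serve one part $\Gamma'$, with centre $\bar\omega$.

Say that $\zeta\in\Gamma'$ is *$t$-shadowed* if $\|\zeta-\zeta'-t\bar\omega\|\le c_0t/2$ for some $\zeta'\in\Gamma'$. If this holds with $\theta\le t\le s_0$, then Lemma 3.3 at $\zeta'$ serves all points of $\Gamma$ within $c_0t/4$ of $\zeta$, using $O((t/\theta)^n)$ signals.

For $s\le s_0$, let $E_s$ be the set of points of $\Gamma'$ that are not $t$-shadowed for any $t\in[s,s_0]$. We claim that
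$$E_s\text{ is covered by }O(s^{1-\nu})\text{ sets of diameter }O(s).\tag{3.1}$$
Use coordinates along $\bar\omega$ and along a complementary hyperplane. Cut the hyperplane into cells of diameter at most $c_0s/2$, and cut the coordinate along $\bar\omega$ into intervals of length $s_0$. The bounded set $\Gamma$ meets $O(s^{1-\nu})$ of the resulting tubes. Two points in one tube, suitably ordered, satisfy $\|\zeta-\zeta'-t\bar\omega\|\le c_0s/2$ with $0\le t\le s_0$. If both belong to $E_s$, then $t<s$. This proves (3.1).

Let $s$ run through the numbers $2^{-j}s_0\ge\theta$, and let $s_*<2\theta$ be the smallest of them. There are three kinds of points to serve.

- The set $\Gamma'\setminus E_{s_0}$ is covered by $O(1)$ balls of radius $c_0s_0/4$ centred in it. It needs $O(\theta^{-n})$ signals.
- For $s\le s_0/2$, each point of $E_{2s}\setminus E_s$ is $t$-shadowed for some $t\in[s,2s]$. By (3.1), this set is covered by $O(s^{1-\nu})$ balls of radius $c_0s/4$ centred in it. It needs $O(s^{1-\nu}(s/\theta)^n)$ signals.
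- By (3.1), the set $E_{s_*}$ is covered by $O(\theta^{1-\nu})$ balls of radius $\theta/(L+1)$ centred in it. A signal that produces the centre serves all points of $\Gamma$ in the ball.

Since $n+m\ge2$, we have $\theta^{-n}\sum_s s^{1-n-m}=O(\theta^{1-\nu})$, and the theorem follows. ∎

**Remark 3.5.** For regular plants, the cost above $\theta^{-n}$ comes entirely from disturbances near their amplitude or rate bounds. Fix $\eta\in(0,1)$. For $d\in(1-\eta)\mathcal D$, the proof of Lemma 3.3 applies with $z_v=d+se_v$, with $\omega=0$ and with a small fixed $s\le\eta$. Hence $O(\theta^{-n})$ signals serve all points produced by $(1-\eta)\mathcal D$.

**Remark 3.6.** If $n=1$, some sharing is possible without regularity. Let $\eta\ge\theta$. At each point $p$ of an $\eta$-grid, join a minimizer and a maximizer of $F(p,\cdot)$ by a segment in $\mathcal D$, and keep $O(1/\theta)$ equally spaced signals on it. By the intermediate value theorem, these $O(\eta^{-m-1}/\theta)$ signals serve all of $\Gamma$, except for points within $2L\eta$ of the Lipschitz graphs of $\min_dF$ and $\max_dF$. Those points need $O(\eta\,\theta^{-m-2})$ further signals. The choice $\eta=\theta^{(m+1)/(m+2)}$ gives the exponent $m+1+\frac1{m+2}$, which is less than $\nu$.

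## 4. Symbolic models with the fewest disturbance labels

We can now state the main result.

**Theorem 4.1.** *Fix $n,m\ge1$, the box $U$ and the rate $\kappa$. In (i)–(iii) the set $D$ is arbitrary. The following statements hold for all sufficiently small $\varepsilon$.*

*(i) Under (H1) and (H2), $N_\Sigma(\varepsilon)\le C\varepsilon^{-\nu}$. One constant $C$ works for all standard plants.*

*(ii) If $n\ge4$, there is a standard $C^1$ plant, independent of $\varepsilon$ and using only one component of $d$, with*
$$N_\Sigma(\varepsilon)\ge c\,\varepsilon^{-\nu}\big(\log(1/\varepsilon)\big)^{-2(n+m)-8}.$$

*(iii) If $n\ge5$, the maximum of $N_\Sigma(\varepsilon)$ over standard $C^1$ plants is $\asymp\varepsilon^{-\nu}$.*

*(iv) A regular plant satisfying (H1) and (H2) has $N_\Sigma(\varepsilon)\le C\varepsilon^{-(\nu-1)}$. For $D=[-1,1]^\nu$ and every $n$, there is a regular standard plant with*
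$$N_\Sigma(\varepsilon)\ge c\,\varepsilon^{-(\nu-1)}\big(\log(1/\varepsilon)\big)^{-(n+m)}.$$

The plant in (ii) works as follows. In suitable coordinates, two components of its reachable set form a planar tree with almost $\varepsilon^{-2}$ short twigs. The other $n-2$ components can be chosen freely. To reach the end of a twig, the disturbance must trace out the current state and control. A signal that does this at one operating point fails to do it at any distant one.

### 4.1. A plant that checks its disturbance

Put $k=n-2$. Let $G=(G_1,G_2):\mathbb R^k\to\mathbb R^2$ and $H:\mathbb R^k\times\mathbb R\to[0,\infty)$ be $C^1$ functions that are bounded, together with their first derivatives, by a number $\Lambda$. For $a\in\mathbb R^k$ and a probability measure $\pi$ on $\mathbb R$, set
$$Y(a,\pi)=G(a)+\Big(0,\int H(a,\rho)\,d\pi(\rho)\Big).$$

**Definition 4.2.** A point $y=G(a_0)+(0,H(a_0,0))$ with $\|a_0\|\le1$ is a *$(\delta,\gamma)$-tip* if, for all $a$ and $\pi$,
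$$\|Y(a,\pi)-y\|\le\delta\quad\Longrightarrow\quad\pi([-\gamma,\gamma])\ge\tfrac34\ \text{ and }\ \sup_\rho H(a,\rho)\le\gamma .$$

**Lemma 4.3.** *Given $G$ and $H$, there is a standard $C^1$ plant, using only the first component $d_1$ of the disturbance, with the following property. If there are $J$ $(\delta,\gamma)$-tips at mutual distances at least $\delta$, with $\delta\le\gamma\le c$, then*
$$N_\Sigma(\varepsilon)\ge c\,J\,\varepsilon^{-(n-2)}\gamma^{-(n+m)}\qquad\text{for all }\varepsilon\le c\delta .$$
*The constant $c>0$ depends only on $\Lambda,n,U,D,\kappa$.*

*Proof.* **Step 1: the plant.** On the half-space $x_1>0$, use coordinates $(\alpha,\beta,w)\in\mathbb R\times\mathbb R\times\mathbb R^k$ defined by
$$x=e^{-\alpha}(1,\beta,w).$$
The field $-x$ becomes $\partial/\partial\alpha$, so $\alpha$ acts as a clock. Choose smooth probability densities
$$\chi_1,\dots,\chi_k,\ \chi_{\rm check},\ \chi_{\rm write},\ \tilde\chi_1,\dots,\tilde\chi_k$$
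supported on disjoint closed subintervals of $(1/4,3/4)$, in this order. We call these intervals windows. Choose $\lambda>0$ so small that $[-\lambda,\lambda]\times\{0\}\subset D$ and that $2\lambda/\kappa$ is less than every gap between windows.

Put $r=n+m-1$. For $v=(\beta,w,u)\in\mathbb R^r$, define
$$K(\alpha,v)=\lambda'\Big(\alpha^{r+1}+\sum_{i=1}^{r}v_i\,\alpha^{i-1}\Big).$$
Take $\lambda'>0$ so small that $|K|\le\lambda$ and $|\partial_\alpha K|+|\partial_\beta K|\le\kappa$ whenever $|\alpha|,|\beta|,\|w\|\le1$ and $u\in U$.

For constants $\sigma,\sigma'\in(0,1)$, write $a=2w/(\sigma\lambda)$ and consider
$$
\begin{aligned}
\dot\alpha&=\big(1-\sigma'\chi_{\rm write}(\alpha)G_1(a)\big)^{-1},\\
\dot\beta&=\sigma'\chi_{\rm write}(\alpha)G_2(a)\,\dot\alpha+\sigma'\chi_{\rm check}(\alpha)\,H\big(a,\ d_1-K(\alpha,\beta,w,u)\big),\\
\dot w_i&=\sigma\big(\chi_i(\alpha)+\tilde\chi_i(\alpha)\big)\,d_1,\qquad i=1,\dots,k.
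\end{aligned}
$$
Multiply the difference between this field and $\partial/\partial\alpha$ by a smooth, compactly supported cutoff in $(\beta,w)$ that equals $1$ on the unit cube. Choose first $\sigma$ and then $\sigma'$ small. The difference then has compact support and arbitrarily small $C^1$ norm. Extending it by zero gives a standard $C^1$ plant in the coordinates $x$.

Let $X_0\subset X$ be the set where $\|(\alpha,\beta,w)\|\le\eta_0$, for a small constant $\eta_0\le\sigma\lambda/2$. With these choices, trajectories from $X_0$ cross every window before time $1$, satisfy $|\dot\beta|\le1$, and stay where the cutoff equals $1$.

**Step 2: its endpoints.** Start at $(\alpha_0,\beta_0,w_0)\in X_0$. Until the writing window, $\alpha=\alpha_0+t$. During the checking and writing windows, $w$ has the constant value $w^*$ given by
$$w_i^*=w_{0,i}+\sigma\int\chi_i(\alpha_0+t)\,d_1(t)\,dt.\tag{4.1}$$
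Let $a^*=2w^*/(\sigma\lambda)$. Let $\pi$ be the distribution of the mismatch $\rho(t)=d_1(t)-K(\alpha(t),\beta(t),w^*,u)$ under the probability measure $\chi_{\rm check}(\alpha_0+t)\,dt$. In the writing window, $dt=(1-\sigma'\chi_{\rm write}G_1)\,d\alpha$. Integration therefore gives
$$(\alpha(1),\beta(1))=(\alpha_0+1,\beta_0)+\sigma'\,Y(a^*,\pi).\tag{4.2}$$

We claim that, under any control, every point
$$\big((\alpha_0+1,\beta_0)+\sigma'y,\ \bar w\big),\qquad y\text{ a tip},\quad\|\bar w\|\le\sigma\lambda/2,\tag{4.3}$$
is reachable. In each of the first $k$ windows, use a constant value of $d_1$ in $[-\lambda,\lambda]$, so that $a^*$ is the point $a_0$ defining $y$. In the checking window take $d_1=K$ along the trajectory, so that $\pi$ is the point mass at $0$. In the last $k$ windows, use constants in $[-\lambda,\lambda]$ that bring $w$ to $\bar w$. Interpolate linearly between these pieces, extend by constants, and set the other components of $d$ to zero. The choices of $\lambda$ and $\lambda'$ ensure that $d\in\mathcal D$.

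**Step 3: a signal passes the check near only one operating point.** Say that $z\in\mathcal D$ *passes* at $p\in X_0\times U$ if the corresponding trajectory has $\pi([-\gamma,\gamma])\ge3/4$ and $H(a^*,\cdot)\le\gamma$. We claim that
$$z\text{ passes at both }p\text{ and }\tilde p\quad\Longrightarrow\quad\|p-\tilde p\|\le C_1\gamma.\tag{4.4}$$

If $z$ passes at $p$, then $|\beta-\beta_0|\le\gamma$ throughout the checking window. Hence
$$z_1(t)=K(\alpha_0+t,v)+O(\gamma),\qquad v=(\beta_0,w^*,u),$$
on a set of times of $\chi_{\rm check}(\alpha_0+t)\,dt$-measure at least $3/4$. The same holds for $\tilde p$. If $\eta_0$ is small, the two measures differ by at most $1/4$ on every set. The two sets of times therefore intersect in a set of Lebesgue measure at least $1/(4\max\chi_{\rm check})$.

This intersection contains $r+2$ points whose mutual distances are bounded below by a constant. Lagrange interpolation at these points shows that all coefficients of the polynomial
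$$t\mapsto K(\alpha_0+t,v)-K(\tilde\alpha_0+t,\tilde v)$$
are $O(\gamma)$. Its coefficient of $t^r$ is $\lambda'(r+1)(\alpha_0-\tilde\alpha_0)$, so $\alpha_0-\tilde\alpha_0=O(\gamma)$. It follows that $K(\cdot,v)-K(\cdot,\tilde v)$ has coefficients $O(\gamma)$, which means $v-\tilde v=O(\gamma)$. Finally, (4.1) gives $w_0-\tilde w_0=O(\gamma)$. This proves (4.4).

**Step 4: counting.** Suppose that $T(\Sigma)$ and $T_{\mu,B}(\Sigma)$ are A$\varepsilon$A bisimilar, with $\mu\le\varepsilon$. Fix a grid point $p\in X_0\times U$. The change of coordinates is bi-Lipschitz on the region considered. By Lemma 2.4(b), each point (4.3) is therefore within $C_2\varepsilon$, in the new coordinates, of $F(p,z)$ for some $z\in B$.

Assume $3C_2\varepsilon\le\sigma'\delta$. By (4.2) and Definition 4.2, this signal $z$ passes at $p$. The set (4.3) contains $cJ\varepsilon^{-k}$ points at mutual distances at least $3C_2\varepsilon$, and these require distinct signals. So at least $cJ\varepsilon^{-k}$ members of $B$ pass at $p$.

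Since $\mu\le\varepsilon\le\gamma\le c$, the set $X_0\times U$ contains $c\gamma^{-(n+m)}$ grid points at mutual distances greater than $C_1\gamma$. By (4.4), the sets of signals that pass at these points are disjoint. Multiplying the two counts proves the lemma. ∎

### 4.2. Trees with many tips

It remains to supply functions $G$ and $H$ with many tips.

**Lemma 4.4.** *(a) If $k\ge2$, there is one pair $G,H$ that has, for every large $j$, a set of $4^j$ $(\delta_j,\gamma_j)$-tips at mutual distances at least $\delta_j$, where $\delta_j\asymp2^{-j}j^{-4}$ and $\gamma_j\asymp2^{-j}j^{-2}$.*

*(b) If $k\ge3$, then for every $j$ there is a pair $G,H$ that has $4^j$ $(2^{-j-3},2^{-j})$-tips at mutual distances at least $2^{-j-3}$. The bound $\Lambda$ is independent of $j$.*

*Proof.* (a) We may take $k=2$, by ignoring the remaining coordinates.

A sequence with $r_{j+1}<r_j/2$ defines nested closed squares, indexed by finite words $v$ over $\{\pm1\}^2$. The square of a word of length $j$ has half-side $r_j$. The first square is centred at $0$, and appending a letter $\iota$ to a word of length $j$ moves the centre by $r_j\iota/2$. Each child is at distance $r_j/2-r_{j+1}$, called the gap, from the boundary of its parent and from the two axes through its parent's centre. We use two such families:

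- source squares $A_v$ with centres $a_v$, half-sides $2^{-j}(j+1)^{-1}$ and gaps $\gamma_j\asymp2^{-j}(j+1)^{-2}$;
- target squares $Z_v$ with centres $t_v$, half-sides $2^{-j}(j+1)^{-3}$ and gaps $h_j\asymp2^{-j}(j+1)^{-4}$.

For $|v|=j$, choose smooth functions $\psi_{v\iota}(a)$ and $\phi_v(a,\rho)$ with values in $[0,1]$ and gradients $O(1/\gamma_j)$, as follows. The function $\psi_{v\iota}$ equals $1$ on $A_{v\iota}$ and vanishes outside the $\gamma_j/2$-neighbourhood of that square. The function $\phi_v$ equals $1$ at $(a_v,0)$ and vanishes outside the ball of radius $\gamma_j/4$ about that point. Set
$$G=\sum_{v,\iota}(t_{v\iota}-t_v)\,\psi_{v\iota},\qquad H=\sum_v h_{|v|}\,\phi_v .$$
Both series converge uniformly. In each series, the gradients of distinct terms are nonzero on disjoint sets, and those of level $j$ are $O(1/(j+1))$. So the differentiated series also converge uniformly, and $G,H$ are $C^1$ with bounded derivatives.

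We next locate $Y(a,\pi)$. If $a$ lies in an infinite nested chain of source squares, then $H(a,\cdot)=0$, and $Y(a,\pi)$ is the common point of the corresponding target squares. Otherwise, let $v'$ be the longest word with $a\in A_{v'}$, taking the empty word if there is none. There are two cases.

- If $\|a-a_{v'}\|>\gamma_{|v'|}/4$, then $H(a,\cdot)=0$, and $Y(a,\pi)$ lies on a diagonal of $Z_{v'}$.
- Otherwise $G(a)=t_{v'}$ and $H(a,\cdot)=h_{|v'|}\phi_{v'}(a,\cdot)$. Then $Y(a,\pi)$ lies on the *twig* $t_{v'}+\{0\}\times[0,h_{|v'|}]$, which is contained in $Z_{v'}$.

Fix $v$ of length $j$, and put
$$y_v=t_v+(0,h_j)=G(a_v)+(0,H(a_v,0)),\qquad\delta_j=h_j/4 .$$
The ball of radius $\delta_j$ about $y_v$ lies in the interior of $Z_v$, and it misses the diagonals and the children of $Z_v$. It also misses every square that is neither an ancestor nor a descendant of $Z_v$. The twig of a proper ancestor misses $Z_v$, because it lies on that ancestor's vertical axis. By induction on the level, a diagonal of an ancestor meets the interior of $Z_v$ only along a diagonal of $Z_v$.

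Thus $\|Y(a,\pi)-y_v\|\le\delta_j$ can hold only in the second case, with $v'=v$. It then implies $\int\phi_v(a,\rho)\,d\pi\ge3/4$, and hence $\pi([-\gamma_j,\gamma_j])\ge3/4$. Moreover, $H(a,\cdot)\le h_j\le\gamma_j$ for large $j$. So each $y_v$ is a $(\delta_j,\gamma_j)$-tip. The $4^j$ balls about these tips are disjoint, which gives the separation.

(b) We may take $k=3$. Replace the source squares by boxes, starting from $[-1,1]^3$. To form the four children of a box, split it along two axes. Along those axes the children have $2/5$ of the parent's width and are centred in its halves. Along the third axis they are concentric with the parent and have $9/10$ of its width. Rotate the roles of the axes at each level.

Over three levels, every width is multiplied by $(2/5)^2(9/10)>1/8$. Hence all widths and gaps at level $i$ are at least $c\,2^{-i}$. As target squares take the dyadic squares of half-side $2^{-i}$ in $[-1,1]^2$, which have disjoint interiors.

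Define $G$ by the same sum, restricted to $|v\iota|\le j$, with each $\psi_{v\iota}$ supported within half a gap of its box. At level $i$ the coefficients are $O(2^{-i})$ and the gradients of the bumps are $O(2^i)$. So the derivative of $G$ is bounded independently of $j$. Put $H=2^{-j-1}\sum_{|v|=j}\phi_v$. Here $\phi_v$ takes values in $[0,1]$, equals $1$ at $(a_v,0)$, is supported in $A_v\times[-2^{-j},2^{-j}]$, and has gradient $O(2^j)$.

For $|v|=j$, the ball of radius $2^{-j-3}$ about $t_v+(0,2^{-j-1})$ lies in the interior of $Z_v$ and misses its diagonals. The argument of (a) shows that its centre is a $(2^{-j-3},2^{-j})$-tip. ∎

### 4.3. Proof of Theorem 4.1

The upper bounds in (i) and (iv) follow from Theorems 3.1 and 3.4, by Lemma 2.4(a) with $\theta\asymp\mu\asymp\varepsilon$. The constants in the proof of Theorem 3.1 are uniform over standard plants.

For (ii), apply Lemma 4.3 to the pair in Lemma 4.4(a). Given $\varepsilon$, take the largest $j$ with $\varepsilon\le c\delta_j$. Then
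$$j\asymp\log(1/\varepsilon),\qquad4^j\asymp\varepsilon^{-2}j^{-8},\qquad\gamma_j\asymp\varepsilon j^2 .$$
Substituting these estimates gives the stated bound.

For (iii), apply Lemma 4.3 to the pair in Lemma 4.4(b), with $2^{-j}\asymp\varepsilon$. This gives $N_\Sigma(\varepsilon)\ge c\,\varepsilon^{-2}\varepsilon^{-(n-2)}\varepsilon^{-(n+m)}$, which matches (i).

It remains to prove the lower bound in (iv). Let $\varphi$ be an even, convex, Lipschitz $C^1$ function with $\varphi(0)=0$ and $\varphi(t)=|t|/\log(1/|t|)$ for small $t\ne0$. Write $d=(d',d'')\in\mathbb R^n\times\mathbb R^{n+m}$ and $p=(x,u)$, and let $\mathbf e_n$ be the last basis vector of $\mathbb R^n$. Consider
$$\dot x=-x+\sigma d'+\sigma\,\mathbf e_n\sum_{i=1}^{n+m}\varphi(d''_i-\lambda p_i).$$
For small $\sigma$ this plant is standard. It is regular because $d'$ enters additively. For small $\lambda>0$, the choice $d''(t)=\lambda(x(t),u)$ is admissible along every trajectory in $X$. So from a state $q$, under any control, every point of the face
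$$e^{-1}q+\sigma(1-e^{-1})\big([-1,1]^{n-1}\times\{-1\}\big)$$
is reachable. By Lemma 2.4(b), for each grid point $p=(q,u)$, at least $c\varepsilon^{-(n-1)}$ members of $B$ bring the state within $O(\varepsilon)$ of this face.

For such a signal $z=(z',z'')$, put $p(t)=(x(t),u)$. The last state equation gives
$$\int_0^1e^{t-1}\Big(z_n'(t)+1+\sum_i\varphi\big(z_i''(t)-\lambda p_i(t)\big)\Big)dt=O(\varepsilon).$$
Both $z'_n+1$ and $\varphi$ are nonnegative. Jensen's inequality therefore yields
$$\int_0^1\|z''(t)-\lambda p(t)\|\,dt=O(\gamma),\qquad\gamma=\varepsilon\log(1/\varepsilon).$$
If one signal has this property at both $p$ and $\tilde p$, then $\|p(t)-\tilde p(t)\|=O(\gamma)$ at some time $t$. Gronwall's inequality, applied backwards, gives $\|p-\tilde p\|=O(\gamma)$. Counting over separated grid points, as in Step 4 of Lemma 4.3, gives $|B|\ge c\,\varepsilon^{-(n-1)}\gamma^{-(n+m)}$. ∎

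**Remark 4.5.** The factor $\varepsilon^{-m}$ in (ii) and (iii) does not come from prescribing a needlessly fine control grid. A small addition to the plant forces such a grid. On the unused half-space $x_1<0$, write $x=-e^{-\alpha}(1,\beta,w)$ and add, with a cutoff, the terms
$$\dot w_1=\sigma\chi_1(\alpha)d_1,\qquad\dot\beta=\sigma\chi_{\rm check}(\alpha)\sum_{i=1}^mu_iw_1^i .$$
From states near $(-1,0,\dots,0)$, the reachable set is the graph of $\beta_0+\sigma\sum_iu_iw_1^i$ over an interval that does not depend on $u$. Condition 3 of Definition 2.1 makes the values of $w_1$ produced by $B$ an $O(\varepsilon)$-dense subset of this interval. Condition 2 then forces $\|u-\hat u\|=O(\varepsilon)$. So any finite set of control labels must be $O(\varepsilon)$-dense in $U$, which is all that Step 4 needs.

**Remark 4.6.** The polynomial bounds require $B$ to depend on the plant. Suppose that one set $B$ gives A$\varepsilon$A bisimilar models, with $\mu\le\varepsilon$, for all standard planar plants. In the coordinates of Lemma 4.3, consider
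$$\dot\alpha=1,\qquad\dot\beta=\sigma\chi_{\rm check}(\alpha)\,|d_1-d^*(\alpha)|,$$
with a cutoff, where $d^*$ is any $\kappa$-Lipschitz function bounded by $\lambda$. The signal $d_1(t)=d^*(\alpha_0+t)$ leaves $\beta$ unchanged. By Lemma 2.4(b) at a grid state with $\alpha_0=O(\varepsilon)$, some $z\in B$ has $\int\chi_{\rm check}|z_1-d^*|=O(\varepsilon)$.

Now let $d^*$ range over sawtooth functions with teeth of width $C\varepsilon$, on an interval where $\chi_{\rm check}$ is bounded below. There are $e^{c/\varepsilon}$ sign patterns, any two of which differ in at least a quarter of the teeth. For large $C$ they require distinct signals, so $|B|\ge e^{c/\varepsilon}$. Exponential size is thus unavoidable for a list that, like the one in [BPD12], is chosen without reference to the plant.

## 5. The pendulum revisited

The example of [BPD12] has the form
$$\dot x_1=x_2,\qquad\dot x_2=-c_1\sin x_1-c_2x_2+c_3u+d\cos x_1,$$
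with $|x_1|\le\pi/4$ on $X$. It satisfies (H1), and we check that it is regular.

A covector that annihilates the range of $A(p,d)$ gives a solution $(\psi_1,\psi_2)$ of the adjoint equation with $\psi_2\cos x_1\equiv0$. Near $t=0$ we have $\cos x_1\ne0$, so $\psi_2=0$ there. The equation $\dot\psi_2=-\psi_1+c_2\psi_2$ then gives $\psi_1=0$ there as well. Hence the covector is zero.

By Theorem 3.4, $O(\theta^{-4})$ admissible wind profiles reproduce every one-step reachable set to accuracy $\theta$. By Remark 3.5, $O(\theta^{-2})$ profiles suffice for winds that keep a fixed relative margin from their amplitude and rate bounds. Approximating the wind itself uniformly takes at least $e^{c/\theta}$ profiles. We do not claim that the exponent $4$ is optimal for this particular plant.

## 6. Conclusion

For contracting Lipschitz plants, the disturbance alphabet of [BPD12] can be reduced from exponential to polynomial size by adapting it to the plant. The worst-case exponent is $2n+m$ when $n\ge4$. For regular plants, with vector disturbances allowed, it is $2n+m-1$ for every $n$. Two cases remain open. For $n\le3$ without regularity, our results place the worst-case exponent between these two values, and Remark 3.6 excludes the larger one when $n=1$. The sharp exponent for plants with bounded second derivatives is also undetermined.

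## References

[BPD12] A. Borri, G. Pola, M. D. Di Benedetto. Symbolic models for nonlinear control systems affected by disturbances. arXiv:1201.5614, 2012.

[BR07] W.-J. Beyn, J. Rieger. Numerical fixed grid methods for differential inclusions. *Computing* 81, 2007.

[FPL26] E. Ferrucci, O. Perrée, T. Lyons. Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281, 2026.

[Kau79] R. Kaufman. A singular map of a cube onto a square. *J. Differential Geom.* 14, 1979.

[KT59] A. N. Kolmogorov, V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[Liu18] J. Liu. Robust abstractions for control synthesis: robustness equals realizability for linear-time properties. arXiv:1803.01387, 2018.

[Lor05] T. Lorenz. Boundary regularity of reachable sets of control systems. *Systems Control Lett.* 54, 2005.

[LTSM26] J. Liu, I. Tabbara, H. Sibai, E. Mallada. Fundamental limits of sampling-based reachability: geometry and flow distortion. arXiv:2610.40473, 2026.

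[PGT08] G. Pola, A. Girard, P. Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. *Automatica* 44, 2008.

[PT09] G. Pola, P. Tabuada. Symbolic models for nonlinear control systems: alternating approximate bisimulations. *SIAM J. Control Optim.* 48, 2009.

[RWR17] G. Reissig, A. Weber, M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Trans. Automat. Control* 62, 2017.

[Whi35] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[ŽC12] S. Gonzalez Živanović, P. Collins. Higher order methods for differential inclusions. arXiv:1206.6563, 2012.
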